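\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Agg}{\textnormal{\textsc{Agg}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Separating Lag from Noise:\\ A Short Proof for Byzantine Robust Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karimireddy, He and Jaggi showed that worker momentum, combined with any robust aggregator, finds stationary points of a smooth non-convex function despite Byzantine workers. We give a one-page proof of their theorem. It compares the server's update with the moving average of the \emph{exact} gradients. The argument then splits into a deterministic inequality, valid for every sequence of updates, and a variance computation that uses no property of the objective. No potential function is needed. We obtain the original bound, with the original step-size and constants, whenever at least one Byzantine worker is allowed. The printed statement needs two corrections: one when no Byzantine worker is allowed, and one concerning an independence clause that the original proof does not respect. We make both and show by counterexamples that they are needed.
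\end{abstract}

\section{Introduction}
\begin{quotation}
\emph{``Our life is frittered away by detail.''} \quad --~Henry David Thoreau.
\end{quotation}
A server that trains a model on gradients from untrusted workers cannot detect a bias that is smaller than the sampling noise. Over many rounds, such a bias prevents convergence. \citet{khj21}, henceforth KHJ, found a remedy: each worker sends a moving average of its gradients, which leaves less noise to hide in. Their main result (Theorem~6, ``Byzantine robust SGDm'') shows that with $n$ workers, a $\delta$ fraction of them Byzantine, the mean squared gradient after $T$ rounds decays like $\sqrt{(1/n+\delta)/T}$.

Their proof tracks the distance from the mean honest momentum to the current gradient. This distance mixes two effects. One is \emph{noise}, which comes from sampling. The other is \emph{lag}, which comes from averaging gradients taken at old iterates. The resulting recursion holds only in expectation. It also involves the gradient norm and the aggregation error, and a weighted potential function is built to balance them.

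We keep the two effects apart. Over the whole run, the lag is at most one eighth of the size of the server's updates, whoever chose those updates. The descent inequality absorbs it outright. What remains is to bound the variance of a weighted average.

\paragraph{Contributions.}
\begin{itemize}[nosep]
\item We prove KHJ's convergence theorem from two short lemmas, neither of which depends on the other (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}.
\item We show that the printed statement fails without our two corrections (Section~\ref{sec:counter}).
\item We show that if the momentum starts from zero, the printed step-size and bound are valid for every $\delta$, including $\delta=0$ (Theorem~\ref{thm:zero}).
\end{itemize}

\paragraph{Setup.} We work in the model of KHJ.
\begin{definition}[$\delta$-robust problem]\label{def:problem}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient and satisfies $f\ge f^\star$. The starting point $x_0$ is fixed, and $\Delta:=f(x_0)-f^\star$. Among $n$ workers, a fixed set $\cG$ of size $N\ge(1-\delta)n$ is good. In round $t$, worker $i\in\cG$ observes
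\[
g_t+\xi_{t,i},\qquad\text{where } g_t:=\nabla f(x_{t-1}).
\]
Given the past, the vectors $\xi_{t,i}$, $i\in\cG$, are independent and centered, with mean square at most $\sigma^2$. The other workers see all computations and may send anything.
\end{definition}

\section{Related work}

\paragraph{Robust momentum.} The proof scheme of KHJ was carried over to heterogeneous data by \citet{khj22}, and to other robustness criteria by \citet{farhadkhani22} and \citet{allouah23}. These analyses retain the recursion for the deviation of the mean momentum and the potential function. \citet{ruan26} extend the guarantees to a more general model of heterogeneity. \citet[Appendix~C.1]{otsuka26} recover the known rate through virtual iterates driven by the mean honest momentum. \citet{gaucher26} treat Byzantine robustness as optimization with inexact gradients, a viewpoint we share. Here the quantity computed inexactly is the moving average of the gradients.

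\paragraph{Momentum without adversaries.} Our ingredients come from this literature. The split into lag and noise appears in \citet[Lemmas~1 and~2]{liu20}, who combine it with auxiliary iterates and a potential involving all past steps. It is also used by \citet{cutkosky20} for normalized steps, and by \citet{tang21}, who sum the resulting recursions over time. Paying for lag with the negative squared step in the descent inequality is standard; see \citet{fatkhullin23}, or KHJ's own analysis without adversaries (their Appendix~A). Bounding the $\ell_2$ norm of a trajectory by that of its perturbations is the $\ell_2$-gain viewpoint of robust control, applied to momentum in, for example, \citet{gurbuzbalaban25}. Our contribution is to arrange these ideas so that both the noise and the adversary drop out of the optimization argument. No result from these papers is used in our proofs.

\section{Robust aggregators}

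\begin{definition}[$(\delta_{\max},c)$-robust aggregator]\label{def:agg}
Let $\delta\le\delta_{\max}\le\frac12$. Let $y_1,\dots,y_n$ be random vectors, and let $S$ be a fixed set of at least $(1-\delta)n$ indices with $\E\norm{y_i-y_j}^2\le\rho^2$ for all $i,j\in S$. In every such situation, the rule $\Agg$ must satisfy
\[
\E\Big\lVert\Agg(y_1,\dots,y_n)-\frac1{|S|}\sum_{i\in S}y_i\Big\rVert^2\le c\delta\rho^2 .
\]
The rule may use fresh randomness, and may be tuned to $\delta$ and $\rho$.
\end{definition}

\begin{remark}[Independence]\label{rem:indep}
Definition~3 of KHJ asks for this guarantee only when the good inputs are independent. Their proof, however, applies it to the workers' momenta, which depend on each other through the shared iterates. Definition~\ref{def:agg} is therefore the property that their proof uses, and the clause is absent from their later definition \citep{khj22}.\footnote{KHJ write ``at least $(1-\delta)n$'' in their Definition~1 and a strict inequality in their Definition~3. We use the former in both. If both are made strict, read $\delta n>1$ for $\delta n\ge1$ below.}
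\end{remark}

A rule that tolerates even one bad input cannot be arbitrarily accurate. Bounds of this kind appear in Theorem~3 of KHJ and in \citet{allouah23}. We need the following one only to match the printed form of the rate.

\begin{lemma}[Cost of one bad input]\label{lem:floor}
If $\delta n\ge1$, then any rule satisfying Definition~\ref{def:agg} has $c\delta\ge\frac1{2N}$.
\end{lemma}

\section{Convergence of worker momentum}

Fix a step-size $\eta\le\frac1{8L}$ and put $\alpha:=8L\eta$. Each good worker $i$ sends
\begin{equation}\label{eq:worker}\tag{\textsc{worker}}
m_{1,i}=g_1+\xi_{1,i},\qquad m_{t,i}=\alpha(g_t+\xi_{t,i})+(1-\alpha)m_{t-1,i}\quad(t\ge2),
\end{equation}
and the server computes
\begin{equation}\label{eq:server}\tag{\textsc{server}}
m_t=\Agg(m_{t,1},\dots,m_{t,n}),\qquad x_t=x_{t-1}-\eta m_t .
\end{equation}
A rule that needs $\rho$ is given $\rho^2=2\sigma^2(\alpha+(1-\alpha)^{t-1})$, as in KHJ's analysis.

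\subsection{Main result}

\begin{theorem}[Byzantine robust momentum]\label{thm:main}
Consider a $\delta$-robust problem and a $(\delta_{\max},c)$-robust aggregator with $\delta\le\delta_{\max}$. Put $\kappa:=\max\{c\delta,\frac1{2N}\}$, and run \eqref{eq:worker} and \eqref{eq:server} with
\begin{equation}\label{eq:step}
\eta=\min\Bigg\{\sqrt{\frac{\Delta+\frac{5\kappa}{16L}\sigma^2}{20LT\sigma^2(\frac2n+\kappa)}},\ \frac1{8L}\Bigg\},
\end{equation}
read as $\frac1{8L}$ when $\sigma=0$. Then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(x_{t-1})}^2\le
16\sqrt{\frac{\sigma^2(1+\kappa n)}{nT}\big(10L\Delta+3\kappa\sigma^2\big)}
+\frac{32L\Delta}{T}+\frac{20\sigma^2(1+\kappa n)}{nT}.
\end{equation}
If $\delta n\ge1$, then $\kappa=c\delta$.
\end{theorem}

With $\kappa=c\delta$, formulas \eqref{eq:step} and \eqref{eq:rate} are exactly those of KHJ's Theorem~6. We call them the \emph{printed} step-size and bound. Theorem~\ref{thm:main} can differ from them only when $\delta n<1$, that is, when every worker is known to be good. In that case $N=n$, and the order $\sqrt{(1/n+c\delta)/T}$ of the rate is unchanged.

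\begin{proof}[Proof sketch]
Let $h_t$ be the momentum that a noiseless worker would hold along the actual iterates:
\begin{equation}\label{eq:h}
h_1=g_1,\qquad h_t=\alpha g_t+(1-\alpha)h_{t-1}\quad(t\ge2).
\end{equation}
Appendix~\ref{app:main} proves the two inequalities
\[
\sum_{t=1}^T\norm{g_t}^2\le\frac{2\Delta}\eta+\frac98\sum_{t=1}^T\norm{m_t-h_t}^2,
\qquad
\E\norm{m_t-h_t}^2\le8\kappa\sigma^2\big(\alpha+(1-\alpha)^{t-1}\big).
\]
The first holds for arbitrary vectors $m_t$. The second holds because each good momentum is $h_t$ plus an average of that worker's noise. Substituting the second into the first gives the rate.
\end{proof}

\begin{remark}[What has been removed]
KHJ's proof has a stochastic recursion for the momentum deviation, into which the aggregation error and the gradient norm feed back. It closes this loop with a three-term potential, and treats the first round separately. None of these steps is needed here. Our only recursive estimate is one deterministic triangle inequality, and the aggregation error enters once.
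\end{remark}

\begin{remark}[Weaker noise assumptions]
KHJ's recursion needs each new noise vector to be uncorrelated with nonlinear functions of the past, such as the current gradient. Our proof never pairs noise with a gradient in expectation. Theorem~\ref{thm:main} thus holds as soon as $\E\norm{\xi_{t,i}}^2\le\sigma^2$ and $\E\inp{\xi_{t,i}}{\xi_{s,j}}=0$ for $(t,i)\ne(s,j)$.
\end{remark}

\subsection{Necessity of the two corrections}\label{sec:counter}

The statement exactly as printed cannot be proved, for two separate reasons. Appendix~\ref{app:counter} gives the details.

\paragraph{Counterexample 1.} For $\delta=0$, plain averaging and a quadratic objective, the printed bound can be $O(1/T)$ while the left side of \eqref{eq:rate} stays above a constant. The cause is the first noise sample, which enters with weight one and persists for about $1/\alpha$ rounds. KHJ's proof misses this term. It evaluates the initial potential with the weight $\frac{3\eta}2$, whereas telescoping requires the weight $\frac{5\eta}{2\alpha}-\eta$.

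\paragraph{Counterexample 2.} There are rules with $c\delta=13.5$ that are robust for all independent good inputs, and for which the left side of \eqref{eq:rate} tends to infinity with $n$ while the right side stays bounded. So the independence clause in Remark~\ref{rem:indep} cannot be kept.

\subsection{Starting from zero momentum}

The pseudocode of KHJ (their Algorithm~2), unlike their theorem, gives the first sample weight $\alpha$. This removes the need for the correction at $\delta n<1$.

\begin{theorem}[Zero initialization]\label{thm:zero}
In Theorem~\ref{thm:main}, replace the first message by $m_{1,i}=\alpha(g_1+\xi_{1,i})$. Then the printed step-size gives the printed bound for every $\delta\in[0,\delta_{\max}]$.
\end{theorem}

\section{Conclusion}
A Byzantine adversary affects the convergence bound for worker momentum only through the distance between the aggregate and the noiseless momentum. Smoothness turns any bound on this distance into a bound on the gradients, trajectory by trajectory. To analyze a different aggregator or noise model, it is enough to estimate that one distance.

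\newpage
\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main} (Byzantine robust momentum)}\label{app:main}

The first lemma involves no probability, and the second uses no property of $f$.

\begin{lemma}[Descent along any path]\label{lem:path}
Let $0<\alpha=8L\eta\le1$, and let $m_1,\dots,m_T$ be arbitrary vectors. Put $x_t=x_{t-1}-\eta m_t$ and $g_t=\nabla f(x_{t-1})$, and define $h_t$ by \eqref{eq:h}. Then
\[
\sum_{t=1}^T\norm{g_t}^2\le\frac{2\Delta}\eta+\frac98\sum_{t=1}^T\norm{m_t-h_t}^2 .
\]
\end{lemma}
\begin{proof}
View $m=(m_1,\dots,m_T)$, and likewise $g$ and $h$, as vectors in Euclidean space $\R^{dT}$. We have $h_1-g_1=0$, and for $t\ge2$,
\[
h_t-g_t=(1-\alpha)\big[(h_{t-1}-g_{t-1})+(g_{t-1}-g_t)\big],\qquad\norm{g_{t-1}-g_t}\le L\eta\norm{m_{t-1}} .
\]
The triangle inequality in $\R^{dT}$ gives $\norm{h-g}\le(1-\alpha)\norm{h-g}+L\eta\norm m$, that is, $\norm{h-g}\le\frac18\norm m$.

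Smoothness gives $f(x_t)\le f(x_{t-1})-\eta\inp{g_t}{m_t}+\frac{L\eta^2}2\norm{m_t}^2$. Summing over $t$ and using $L\eta\le\frac18$, we get $2\inp gm\le\frac{2\Delta}\eta+\frac18\norm m^2$. Hence, by Young's inequality,
\[
\norm g^2+\tfrac78\norm m^2-\tfrac{2\Delta}\eta\ \le\ \norm{m-g}^2\ \le\ \tfrac98\norm{m-h}^2+9\norm{h-g}^2 .
\]
The last term is at most $\frac9{64}\norm m^2\le\frac78\norm m^2$, and the claim follows.
\end{proof}

\begin{lemma}[Noise in the aggregate]\label{lem:noise}
Let $v_t:=\alpha+(1-\alpha)^{t-1}$. Then $\E\norm{m_t-h_t}^2\le8\kappa\sigma^2v_t$.
\end{lemma}
\begin{proof}
Subtracting \eqref{eq:h} from \eqref{eq:worker} gives, for $i\in\cG$,
\[
m_{t,i}-h_t=\sum_{s=1}^tw_s\xi_{s,i},\qquad w_1=(1-\alpha)^{t-1},\quad w_s=\alpha(1-\alpha)^{t-s}\ \ (s\ge2).
\]
The weights lie in $[0,v_t]$ and sum to one, so $\sum_sw_s^2\le v_t$. By Definition~\ref{def:problem}, the $\xi_{s,i}$ are pairwise orthogonal in mean square. So the $N$ vectors $m_{t,i}-h_t$ are pairwise orthogonal too, each with mean square at most $\sigma^2v_t$. Writing $\bar m_t$ for the average of the good momenta, we obtain
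\[
\E\norm{\bar m_t-h_t}^2\le\frac{\sigma^2v_t}N\le2\kappa\sigma^2v_t,
\qquad
\E\norm{m_{t,i}-m_{t,j}}^2\le2\sigma^2v_t\quad(i,j\in\cG).
\]
By Definition~\ref{def:agg}, the second bound gives $\E\norm{m_t-\bar m_t}^2\le2\kappa\sigma^2v_t$. Now use $\norm{a+b}^2\le2\norm a^2+2\norm b^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Take expectations in Lemma~\ref{lem:path}, insert Lemma~\ref{lem:noise}, and use $\sum_{t=1}^Tv_t\le\alpha T+1/\alpha$. For every $0<\eta\le\frac1{8L}$, this gives
\begin{equation}\label{eq:anystep}
\frac1T\sum_{t=1}^T\E\norm{g_t}^2\le\frac{2\Delta}{\eta T}+9\kappa\sigma^2\Big(\alpha+\frac1{\alpha T}\Big).
\end{equation}
It remains to substitute the step-size. Put $D:=\Delta+\frac{5\kappa\sigma^2}{16L}$ and $B:=20L\sigma^2(\frac2n+\kappa)$, so that \eqref{eq:step} reads $\eta=\min\{\sqrt{D/(BT)},\frac1{8L}\}$. Since $\alpha=8L\eta$, the right side of \eqref{eq:anystep} is at most
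\begin{equation}\label{eq:tune}
3.6\Big(\frac D{\eta T}+B\eta\Big)\le7.2\sqrt{\frac{BD}T}+\frac{28.8\,LD}T .
\end{equation}
Here $BD\le4.2\,\sigma^2(\frac1n+\kappa)(10L\Delta+3\kappa\sigma^2)$ and $28.8\,LD=28.8\,L\Delta+9\kappa\sigma^2$. As $7.2\sqrt{4.2}<16$, this proves \eqref{eq:rate}. The last sentence of the theorem is Lemma~\ref{lem:floor}, which we prove next. \qed

\paragraph{Proof of Lemma~\ref{lem:floor}.}
Fix $\rho=1$, a number $p\in(0,1)$, and a vector $u$ with $\norm u^2=N/(2p)$. On an event $A$ of probability $p$, give the input $u$ to one uniformly random member of $\cG$. All other inputs are zero. Then $\E\norm{y_i-y_j}^2\le1$, so the output $\hat y$ satisfies $\E[\mathbf 1_A\norm{\hat y-u/N}^2]\le c\delta$.

Each list of inputs that occurs on $A$ has $n-1\ge(1-\delta)n$ zeros. Applying Definition~\ref{def:agg} to each such fixed list, with $S$ the positions of its zeros, gives $\E[\mathbf 1_A\norm{\hat y}^2]\le pc\delta$. By the triangle inequality in mean square,
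\[
\frac1{\sqrt{2N}}=\frac{\sqrt p\,\norm u}N\le(1+\sqrt p)\sqrt{c\delta}.
\]
Let $p\to0$. \qed

\section{Proof of Theorem~\ref{thm:zero} (Zero initialization)}

Define $B$ and $D$ as above, now with $\kappa=c\delta$. If $\eta=0$, then $\Delta=0$ and the iterates stay at a minimizer, so assume $\eta>0$. With $h_t$ still given by \eqref{eq:h},
\[
m_{t,i}-h_t=-(1-\alpha)^tg_1+\sum_{s=1}^t\alpha(1-\alpha)^{t-s}\xi_{s,i}.
\]
The first term is common to all good workers, and the squared weights in the second sum to at most $\alpha$. Split $m_t-h_t$ into this common term, the averaged noise and the aggregation error. Arguing as in Lemma~\ref{lem:noise} and using $N\ge n/2$,
\[
\E\norm{m_t-h_t}^2\le3(1-\alpha)^{2t}\norm{g_1}^2+3\alpha\sigma^2\Big(\frac1N+2c\delta\Big)\le3(1-\alpha)^{2t}\norm{g_1}^2+2.4\,B\eta .
\]
Smoothness gives $f^\star\le f(x_0-g_1/L)\le f(x_0)-\norm{g_1}^2/(2L)$, so $\norm{g_1}^2\le2L\Delta$. The first terms on the right therefore sum over $t$ to at most $6L\Delta/\alpha=3\Delta/(4\eta)$. By Lemma~\ref{lem:path},
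\[
\frac1T\sum_{t=1}^T\E\norm{g_t}^2\le\frac{3\Delta}{\eta T}+2.7\,B\eta .
\]
This is at most the left side of \eqref{eq:tune}, and we conclude as before. \qed

\section{Details of the counterexamples}\label{app:counter}

These examples are not used in the proofs above. In both, $f(x)=\frac12\norm x^2$, $f^\star=0$, $L=\sigma=1$, all workers are good, and the step-size is the printed one.

\subsection{No Byzantine workers}
Let $n=d=1$ and $\delta=0$, let $\Agg$ be the identity, and let the noise consist of independent random signs. Choose $x_0$ with $\Delta=\frac5{32T}$. Then $\eta=\frac1{16T}$, $\alpha=\frac1{2T}$, and the printed bound is $O(1/T)$.

The iterates are affine in the signs. Let $-a_t$ and $b_t$ be the coefficients of the first sign in $x_t$ and $m_t$. Then $a_0=0$, $b_1=1$, and
\[
a_t=a_{t-1}+\eta b_t,\qquad b_{t+1}=(1-\alpha)b_t-\alpha a_t .
\]
By induction, $|b_t|\le1$ and $|a_t|\le\eta t\le\frac1{16}$ for $t\le T$. Hence $b_t\ge1-\frac{17}{16}\alpha T\ge\frac14$, and so $a_t\ge\frac t{64T}$. Since $\E x_t^2\ge a_t^2$, the left side of \eqref{eq:rate} stays bounded away from zero as $T\to\infty$.

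\subsection{Robustness for independent inputs only}

\paragraph{The rule.} Let $n=3K+3$ and $\delta=\delta_{\max}=\frac3{2n}$, so that at most one input is bad. Work in $\R^{K+1}$ with basis $e_0,\dots,e_K$. For $1\le k\le K$, let $r_k$ be the least distance between two of $y_{3k+1},y_{3k+2},y_{3k+3}$. Let $k^*$ maximize $r_k$. For a vector $y$, let $k(y)\in\{1,\dots,K\}$ maximize $|\inp y{e_k}|$. Ties go to the smallest index. With $\mathrm{CM}$ the coordinate-wise median, define
\[
\Agg(y_1,\dots,y_n):=\mathrm{CM}(y_1,y_2,y_3)+\min\{r_{k(y_1)},r_{k(y_2)}\}\,e_{k^*}.
\]

Suppose the good inputs are independent, with mean squared distances at most $\rho^2$ and average $\bar y$. Choose distinct good indices $i\in\{1,2\}$ and $j\in\{1,2,3\}$. Each coordinate of the median lies between those of $y_i$ and $y_j$, so $\E\norm{\mathrm{CM}-y_i}^2\le\rho^2$. By convexity, $\E\norm{y_i-\bar y}^2\le\rho^2$. Each triple contains two good inputs that are independent of $y_i$, so conditioning on $y_i$ gives $\E r_{k(y_i)}^2\le\rho^2$. The mean squared error is thus at most $9\rho^2$. Using the plain mean for Byzantine fractions too small to allow a bad input, we obtain a rule that meets KHJ's printed definition with $c=9n$, so $c\delta=13.5$.

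\paragraph{The run.} Let $x_0=0$ and $T=3$. At the origin, worker $i$ has noise $\gamma_ie_0$, with the $\gamma_i$ independent standard Gaussians. Elsewhere the gradients are exact. As $K\to\infty$, we have $\eta\to\frac1{8\sqrt3}$ and $\alpha\to\frac1{\sqrt3}$, and the printed bound stays bounded.

Let $r_k$ and $k^*$ refer to the first round. Almost surely $r_1>0$, and
\[
x_1=-\eta\big(\operatorname{median}(\gamma_1,\gamma_2,\gamma_3)\,e_0+r_1e_{k^*}\big)\ne0,
\qquad m_{2,i}=\alpha x_1+(1-\alpha)\gamma_ie_0 .
\]
In the second round, therefore, $k(m_{2,i})=k^*$ for every $i$, and all distances are scaled by $1-\alpha$. It follows that
\[
\inp{x_2}{e_{k^*}}=-\eta\big[(1-\alpha\eta)r_1+(1-\alpha)r_{k^*}\big],
\qquad\text{so}\qquad
\norm{\nabla f(x_2)}\ge\eta(1-\alpha)\max_{k\le K}r_k .
\]
The $r_k$ are independent and identically distributed with unbounded support. Hence $\E\norm{\nabla f(x_2)}^2\to\infty$ as $K\to\infty$, and the printed bound fails.

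\end{document}
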